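# The Query Cost of Passing from Monotone to Unate Classes

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We determine how far the monotone-to-unate transformation of Angluin, Hellerstein, and Karpinski [1] can be improved. The transformation starts from a projection-closed class M of monotone functions of n variables that is learnable with q membership queries and e equivalence queries. It learns the class U(M), obtained by negating variables, with O(n(q + e + log n)) membership queries and O(n(e+1)) equivalence queries. Both costs are multiplied by n, although the only additional unknowns are n signs.

We show that, for C(n² + en³) ≤ q ≤ 2^{n/10} with C a constant, neither factor can be reduced without increasing the other. In this range we find the worst-case trade-off between the two types of queries, up to constant factors and constants in the exponents. If U(M) is to be learned with E ≥ e+1 equivalence queries, the number of membership queries required is

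$$\Theta(nq)\cdot 2^{\Theta(n(e+1)/E)}$$

when hypotheses must belong to U(M), and

$$\Theta(q)\cdot\min\{\,n\,2^{\Theta(n(e+1)/E)},\ 2^{\Theta(q/E)}\,\}$$

when they are arbitrary. The first formula holds for E up to a small constant times nq, and the second for E up to a small constant times q. Both concern randomized learners with no limit on computation.

For the upper bounds we give a new transformation, which divides the number of equivalence queries by Ω(b) and multiplies the number of membership queries by 2^{O(b)}. For the lower bounds we construct classes of monotone DNF formulas that we call ladders. A ladder consists of many subproblems that are cheap to solve from the top down and expensive to solve from the bottom up. A learner that knows the signs can start at the top, in every projection, while one that does not must start at the bottom.

With arbitrary hypotheses and unlimited time, O(q) queries in total suffice in the range above. We show that this saving is not available in polynomial time if one-way functions secure against polynomial-size circuits exist. There are then classes for which every polynomial time learner needs Ω(nq) queries, even with arbitrary circuits as hypotheses.

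Our lower bounds concern the general transformation. They are not lower bounds for read-once formulas.

## 2 Preliminaries

All functions are defined on a set V of n variables, and logarithms are to base 2. A *projection* of a function fixes some variables to constants and is again regarded as a function on V. A learner is not told which variables have been fixed. For a class M of monotone functions, U(M) consists of the functions x ↦ F(x ⊕ s) with F ∈ M and s ∈ {0,1}^V. The bits of s are the *signs*.

A membership query returns the value of the target on an assignment. An equivalence query proposes a hypothesis and returns "yes" or a counterexample chosen by a teacher. A learner is *proper* if its hypotheses and its output belong to the class being learned.

We call M a *(q,e)-class* if it consists of monotone functions, is closed under projection, and has a deterministic proper learner making at most q membership queries and e equivalence queries.

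A learner for U(M) may be randomized. For every target and teacher it must stay within its query bounds and output the target with probability at least 2/3. Let T(n,q,e,E) be the least T such that, for every (q,e)-class M, the class U(M) is learnable with T membership queries and E equivalence queries. Define T_prop(n,q,e,E) in the same way for proper learners.

We use Lemma 2 of [1]. Given two assignments on which a unate function differs, binary search with ⌈log n⌉ membership queries finds a relevant variable on which the assignments differ, together with its sign.

## 3 Previous results

The transformation of [1] runs the monotone learner on a projection whose signs are known, and restarts it whenever a new sign is found. Related restarting arguments were used by Bshouty, Hancock, Hellerstein, and Karpinski [5] to find justifying assignments, and by Blum, Hellerstein, and Littlestone [3] to handle irrelevant variables.

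The closest earlier work is that of Bshouty, Goldman, Hancock, and Matar [4], who studied trade-offs between the two query types for several specific classes. They showed that Θ(n/log n) equivalence queries are necessary and sufficient for read-once formulas when polynomially many membership queries are allowed. We borrow their idea of extracting several variables from one counterexample, and we use their generalized halving algorithm. We know of no published lower bound showing that unknown signs can multiply the cost of the monotone learner by n.

Several other devices below are standard. Representing a bit by two variables to obtain a monotone function appears in [9]. Defeating proper hypotheses by answering according to a function outside the class underlies the certificate bounds of [8]. Cryptographic keys readable by membership queries have been used to separate learning models, for example in [6]. Our chain of keys is the forward-secure generator of [2].

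## 4 The trade-off between membership and equivalence queries

**Theorem 1** *There are constants c, C > 0 such that the following holds for all sufficiently large n, all e ≥ 0, and all q with C(n² + en³) ≤ q ≤ 2^{n/10}. Write α = n(e+1)/E.*

*(a) If e+1 ≤ E ≤ cnq, then*

$$c\,nq\,2^{c\alpha}\ \le\ T_{\rm prop}(n,q,e,E)\ \le\ C\,nq\,2^{C\alpha}.$$

*(b) If e+1 ≤ E ≤ cq, then*

$$c\,q\min\{n2^{c\alpha},\,2^{cq/E}\}\ \le\ T(n,q,e,E)\ \le\ C\,q\min\{n2^{C\alpha},\,2^{Cq/E}\}.$$

The upper bounds are proved in Section 5 and the lower bounds in Sections 6 and 7. Three special cases show where the transformation of [1] lies on this curve.

**Corollary 2** *In the range of Theorem 1, in the worst case over (q,e)-classes and with arbitrary hypotheses allowed:*

1. *With O(nq) membership queries, Ω(n(e+1)) equivalence queries are necessary.*
2. *For every E between n(e+1) and cq/log n, Θ(nq) membership queries are necessary and sufficient.*
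3. *With n^k q membership queries, for fixed k > 1, Θ(n(e+1)/log n) equivalence queries are necessary and sufficient.*

## 5 A transformation that restarts less often

**Theorem 3** *Let M be any (q,e)-class and let 1 ≤ b ≤ n be an integer. Then U(M) has a randomized proper learner making 2^{O(b)} n(q + e + log n) membership queries and at most 5n(e+1)/b equivalence queries.*

The idea is to give the monotone learner only answers that are insensitive to the variables of unknown sign. If such an answer later becomes false, many new signs can be found at once.

*Proof.* Let the target be f(y) = F(y ⊕ s), and let W be the current set of variables of known sign. For an assignment x, let x* equal x ⊕ s on W and 0 elsewhere. The function g_W(x) = f(x*) is a projection of F, so it belongs to M.

The procedure Test(y) queries f on y, on y with the variables outside W set to 0, and on b2^{b+1} assignments obtained from y by setting the variables outside W at random. If all the answers agree, the test *succeeds*. Otherwise it *fails*, and binary search adds a variable to W.

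Call y *stable for W* if randomizing the variables outside W changes f(y) with probability at most 2^{−b−1}. A test *errs* if it succeeds on an unstable assignment. Given the past, a test of an unstable assignment errs with probability at most 2^{−b}, and otherwise fails. At most n tests fail. So the expected number of errors is at most n/(2^b − 1) ≤ n/b.

The algorithm runs in phases. Each phase starts a new copy of the learner A for M, whose output we treat as one more equivalence query. Queries of A are handled as follows.

- For a membership query x, run Test(x*) until it succeeds, recomputing x* whenever W grows. Put y = x* and answer f(y).
- For a hypothesis h that depends on a variable outside W, choose two assignments that agree on W and have different values under h. They have the same starred assignment y. Run Test(y). If it fails, reconsider h with the new W. If it succeeds, give A whichever of the two assignments x has h(x) ≠ f(y).
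- For a hypothesis h that depends only on W, ask the equivalence query y ↦ h(y ⊕ s), which is proper. Halt on "yes". Given a counterexample y, run Test(y) until it succeeds. Give A the counterexample x that equals y ⊕ s on W and 0 elsewhere.

In each case A is told that its target has value f(y) at x, and the successful test shows that f(y) = g_W(x). We record the triple (x, y, W′), where W′ is the current W.

If W has grown, then before resuming A we check that f(x*) = f(y) still holds for every triple recorded in this phase. If it does, all answers given to A are consistent with g_W ∈ M. Hence a phase contains at most q membership queries and e+1 equivalence queries of A.

Suppose instead that the check fails for (x, y, W′). Put y′ = x*. Then y′ agrees with y on W′, but f(y′) ≠ f(y). Keeping y′ fixed, we run Test(y′) until it succeeds, and then start a new phase.

We claim that such a phase either contains an error or adds more than b variables to W. If it contains no error, then y is stable for W′ and y′ is stable for the final W. Suppose |W − W′| ≤ b. Randomizing y′ outside W is the same as randomizing y outside W′ and conditioning on an event of probability at least 2^{−b}. It therefore gives the value f(y) with probability at least 1/2. This contradicts the stability of y′.

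With probability at least 2/3 there are at most 3n/b errors, and hence at most 1 + 4n/b ≤ 5n/b phases. We abort if there are more. Each phase has at most q+e+2 successful tests. In the whole run there are at most n failed tests and n checks of the record. The bounds follow. ∎

If E ≥ 5(e+1), apply Theorem 3 with b = ⌈5α⌉. If E < 5(e+1), query all 2^n ≤ 2^{5α} assignments. This proves the upper bound of Theorem 1(a) and the first term of the upper bound in (b).

For the second term we use generalized halving [4]. Counting the transcripts of A gives |U(M)| ≤ 2^n 2^q (2^n+1)^e ≤ 2^{2q}. Put r = 2^{2q/E}, and maintain the set of consistent candidates. If both values at some assignment are taken by at least a 1/r fraction of the candidates, query that assignment. Otherwise propose their majority vote. A membership query removes at least a 1/r fraction, and a counterexample leaves less than a 1/r fraction. So 2qr membership queries and E equivalence queries suffice.

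## 6 Learning ladders when the signs are known

Fix positive integers m, b, d, λ and a power of two N ≥ 2m. An *address* consists of a *row* a ∈ {0,1}^{log N} and a *column* u ∈ {0,1}^d. Each address bit is represented by a pair of variables, with (1,0) for 0 and (0,1) for 1. An assignment is *valid* if every pair is in one of these two states. Let [a,u] be the conjunction of the variables equal to 1 in the representation of (a,u).

There are also m disjoint blocks Z_1, …, Z_m of b further variables each. We write Z_i also for the conjunction of the block. We require 2(d + log N) + mb ≤ n.

A column u is a *marker*, *label*, or *data* column according as its Hamming weight |u| is 0, 1, or 2 modulo 3. Every two-dimensional subcube contains all three types. So each type makes up at least a quarter of any subcube of dimension at least two.

Given a code w ↦ Φ_w, the *table* with nonzero label w ∈ {0,1}^λ and data set H is the function on columns that equals 1 on markers, Φ_w on label columns, and the indicator of H on data columns. We need labels to remain readable after an unknown projection. Let ℓ be the least integer with 2^{ℓ−2} ≥ 2λ + 3d + 1, and assume ℓ ≤ d.

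**Lemma 4** *There is a code with the following property. Let t be a table, let D be a set of ℓ coordinates, and let δ be a setting of the other coordinates. Then D and the function v ↦ t(v,δ) on {0,1}^D determine both δ and the label of t. Construction and decoding take time polynomial in 2^d.*

*Proof.* We take Φ_w = Σ_j w_j φ_j over GF(2). Consider a triple (D, δ, δ′) with |δ| ≡ |δ′| mod 3, and restrict all functions to the at least 2^{ℓ−2} points v with |v| + |δ| ≡ 1. We require that the constant 1, the functions φ_j(·,δ), and, if δ′ ≠ δ, the functions φ_j(·,δ′) be linearly independent.

Choose the φ_j in order. A choice of φ_j violates the requirement for a triple only if one of at most three nonzero combinations of its restrictions lies in a given space of dimension at most 2λ−1. There are at most 5^d triples. For a random φ_j the expected number of these events is therefore at most 3·5^d·2^{−3d−2} < 1. Each event is a system of linear equations, so the method of conditional expectations finds a good φ_j.

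To decode, note that the restriction of t is identically 1 on markers and nonconstant on label columns. No wrong value of |δ| mod 3 has this property: one would treat the label columns as markers, and the other would treat the markers as label columns. Once the residue is known, independence shows that only one pair (δ,w) fits. It is found by solving a linear system for each δ. ∎

A *ladder* is specified by distinct rows a_1, …, a_m and tables t_1, …, t_m. Table t_i has label (i, κ_i) and data set H_i. We call i its *level* and κ_i its *key*. The ladder is the monotone DNF formula

$$F=\bigvee_{\text{pairs }(p,p')}pp'\ \vee\ \bigvee_{i=1}^m\ \bigvee_{u:\,t_i(u)=1}[a_i,u]\,Z_1\cdots Z_i .$$

On invalid assignments all ladders agree. On a valid assignment with address (a_i,u) that satisfies Z_1⋯Z_i, the value is t_i(u). On all other valid assignments it is 0.

We use three kinds of ladders.

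- In a *nested* ladder with parameter L, the keys are empty, H_1 ⊂ ⋯ ⊂ H_m, and |H_i| = iL. Here λ = O(log m).
- In a *listed* ladder with parameter e, each |H_i| ≤ e, and κ_i consists of a list of H_1, …, H_{i−1} and two spare bits. Here λ = O(log m + med).
- In a *keyed* ladder there are strings k_0, …, k_m ∈ {0,1}^n with Γ(k_i) = (k_{i−1}, H_i) and κ_i = k_{i−1}. Here Γ is a fixed polynomial time function, H_i is written as a bit vector, and λ = O(n).

The *class* of each kind consists of all projections of all ladders of that kind.

**Lemma 5** *Put Q = N + n + m(λ + d). The three classes have deterministic proper learners, running in time polynomial in n, N and 2^d, with these costs:*

- *nested: O(Q + 2^d + mL log m) membership queries;*
- *listed: O(Q) membership queries and e equivalence queries;*
- *keyed: O(Q + 2^d) membership queries.*

*Proof.* The first three steps are the same for all three classes and use O(Q) queries.

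*Step 1: the pairs.* If the target f is 1 on the zero assignment, it is constant. Otherwise query each address variable alone, and let S be the set of those giving 1. Then f = (⋁S) ∨ f′, where f′ is f with S fixed to 0. The function f′ is a projection F_P of a ladder, and we query f′ from now on. Under P, no pair is fixed to (1,1), and no free variable has its partner fixed to 1.

Call a pair *open* if P leaves both its variables free. Setting just the two variables of a pair to 1 gives the value 1 exactly when the pair is open, so we can find the open pairs. In later queries we set the variables of the other pairs to 1.

If some pair is fixed to (0,0), no table term survives, and Step 2 correctly finds none. Otherwise the pairs that are not open fix some address bits to unknown values, and we control the other bits. Let K be the resulting subcube of columns, and let I be the set of levels having a surviving term. Then

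$$f'=\bigvee_{\text{open }(p,p')}pp'\ \vee\ \bigvee_{i\in I}\ \bigvee_{u\in K:\,t_i(u)=1}[a_i,u]'\,X_i. \tag{1}$$

Here [a_i,u]′ is the part of [a_i,u] in the open pairs, and X_i is the conjunction of the free variables in the other pairs and in Z_1, …, Z_i.

*Step 2: the rows.* Set all blocks to 1. In every available row, query a two-dimensional subcube of K, or all of K if it is smaller. Because of the markers, these at most 4N queries find a positive assignment in each row a_i with i ∈ I.

For each such row, use binary search to find the least j ≥ 0 for which the assignment stays positive when the blocks after Z_j are set to 0. For a row with the largest j, determine X_i by switching off one variable at a time. The conjunction of every other row is obtained from this one by deleting the blocks after that row's j.

*Step 3: the labels.* If I is empty, we are done. If K has dimension less than ℓ, read all the rows found on all of K, and we are done. Otherwise read an ℓ-dimensional subcube of K in each of them. Either way this takes at most m2^ℓ = O(m(λ+d)) queries. By Lemma 4 we now know K, and the level and key of each row. It remains to find H_i ∩ K for i ∈ I. Let i* = max I.

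*Step 4: the data.* For a nested ladder, read row a_{i*} on all of K. For each of the at most mL data elements found, use binary search over I to find the first level containing it.

For a keyed ladder, read row a_{i*} on all of K, and compute the lower data sets from κ_{i*}.

For a listed ladder, κ_{i*} gives the lower data sets. Propose (⋁S) ∨ f′, with f′ written as in (1) using only the elements of H_{i*} found so far. A counterexample satisfies a missing term and no term pp′ of (1), so it names a new element. Thus e equivalence queries suffice.

These hypotheses are proper. At least two pairs are open, so S consists only of partners of variables fixed to 1, and does not depend on the tables. The hypothesis is therefore the original projection applied to the ladder in which H_{i*} is replaced by its known part and the keys of higher levels are updated. Those higher levels do not occur in (1). ∎

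## 7 Learning ladders when the signs are unknown

We choose a target at random. The rows a_i are uniformly random and distinct. The block variables receive independent uniform signs, and the address variables are not negated. The tables are chosen independently of the rows and signs, as described later. A block is *on* if its signed conjunction is satisfied.

Let x_i(u) be the assignment with address (a_i,u), blocks 1, …, i on, and all remaining variables 0. The target has value t_i(u) there.

Fix a learner making at most T membership queries and E equivalence queries, and treat its output as a final equivalence query. The teacher keeps a *current level* i, initially 0.

- A valid membership query with row a_j and blocks 1, …, j on, where j > i, is a *jump* of length j − i. The current level becomes j before the query is answered. Thus every answer depends only on levels up to the current one.
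- Given a hypothesis h, the teacher applies a *local rule*, specified later, to the function ρ(u) = h(x_i(u)). The rule uses no information about higher levels. It either returns a counterexample or finds that ρ = t_i. In the latter case the level is *passed*: i increases by one and the same h is considered again. Level 0 is passed by every hypothesis.

The experiment ends when the level reaches m+1, after which the teacher answers in any correct way. If the learner succeeds, level m+1 is reached.

**Lemma 6** *The total length G of all jumps has expectation at most 30T/(2^b N).*

*Proof.* Fix the tables and the coins of the learner and teacher. Let g = (g_1, …, g_T) be a sequence of nonnegative integers. We bound the probability that, for every k, the kth membership query raises the level by exactly g_k. A query that is not made raises it by 0.

Consider a modified experiment in which the level is raised by g_k at the kth membership query, whatever that query is. Each answer is computed from the levels up to the current one. If the real experiment has pattern g, the two experiments coincide.

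At level i, the modified experiment has examined only the first i rows and the signs of the first i blocks. Suppose it makes its kth query at level i, and g_k > 0. Given everything examined, the probability that this query has row a_{i+g_k} and turns on the next g_k blocks is at most 2^{−bg_k}/(N−m). So pattern g has probability at most

$$\prod_{k:\,g_k>0}\frac2N\,2^{-bg_k}.$$

Summing over all patterns gives

$$\mathbf E\,(3/2)^G\le\Big(1+\frac2N\sum_{j\ge1}(3/2)^j2^{-bj}\Big)^T\le\exp\Big(\frac{12T}{2^bN}\Big).$$

Jensen's inequality completes the proof, since 12/ln(3/2) < 30. ∎

Put τ = 2^{d−9}. Call a level *η-cheap* if it is both entered and left by a pass, and while it is current fewer than τ membership queries are answered and fewer than η counterexamples are given.

**Lemma 7** *If each of the levels 1, …, m is η-cheap with probability at most 1/3, then*

$$\frac m3\ \le\ \frac{60T}{2^bN}+\frac T\tau+\frac E\eta. \tag{2}$$

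*Proof.* Consider a successful run. Exactly G levels are skipped or entered by jumps, and at most G are left by jumps. Of the other levels, at most T/τ + E/η are not cheap. So m is at most 2G + T/τ + E/η plus the number of cheap levels. A run succeeds with probability at least 2/3. Take expectations and apply Lemma 6. ∎

We now give the distributions and the local rule for nested and listed ladders. For nested ladders, H_i is H_{i−1} together with L *new* data columns chosen uniformly outside it, where H_0 is empty. For listed ladders, put L = e. Then H_i consists of L new data columns chosen uniformly, independently of the other levels, and the spare bits are uniform.

At level i the teacher marks some of the new columns as *found*, initially none. Let t° be t_i with the unfound columns set to 0. To *inspect* a column is to check whether it is an unfound new column. If it is, the inspection *hits* and the column becomes found. A valid membership query in row a_i inspects its column.

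The local rule is as follows.

1. While ρ ≠ t°, inspect the first column u on which they differ. If this is not a hit, return x_i(u). It is a counterexample because t_i(u) = t°(u).
2. If ρ = t° and unfound columns remain, choose one such column u uniformly, mark it found, and return x_i(u). Call this a *gift*.
3. If ρ = t° and no unfound columns remain, pass.

Against a proper learner, the rule begins with one more check. If h is wrong on an invalid assignment, it returns the first such assignment. This check does not depend on the target.

**Lemma 8** *Assume mL ≤ τ. Each level is η-cheap with probability at most 1/3 in each of these cases:*

*(a) nested or listed ladders with L ≥ 1, arbitrary hypotheses, and η = L/2;*

*(b) nested ladders with L ≥ 1, a proper learner, and η = τ;*

*(c) listed ladders with e = 0, arbitrary hypotheses, and η = 1.*

*Proof.* Nothing before level i depends on its new columns. During the level, the unfound columns form a uniformly random subset of the eligible columns not yet inspected or given. During the first 3τ inspections there are at least 2^{d−2} − 5τ ≥ 64τ such columns. So the expected number of hits among these inspections is at most 3L/64. For L ≥ 1, the probability of at least L/2 hits among them is at most 3/32.

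A cheap level has fewer than τ + η inspections that miss and at most L that hit, hence at most 3τ in all. In case (a) it has fewer than L/2 gifts, so it has more than L/2 hits. This proves (a).

For (b) it suffices to show that there are no gifts. Suppose a proper hypothesis h is correct on all invalid assignments. For any address variable p, set its partner to 1 and everything else to 0. Raising p then changes h from 0 to 1. So every address variable is free and unnegated in h. It follows that ρ is identically 0 or is a table of a nested ladder.

If ρ = t°, then ρ is not identically 0, and by Lemma 4 its label names level i. It therefore has exactly iL data elements. So t° = t_i, and no gift is made.

In case (c), a cheap level is passed by the same hypothesis that entered it. This hypothesis is independent of the two spare bits of κ_i, and their four values give four different tables. The probability is at most 1/4. ∎

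*Proof of the lower bounds in Theorem 1.* Choose a power of two N = Θ(q), with a sufficiently small implied constant. If C is large enough, N ≥ n² + en³. In both constructions below, Lemma 5 gives a monotone learner with O(N + n² + en³) ≤ q membership queries. For large n, both also satisfy ℓ ≤ d and mL ≤ τ, and they fit in n variables because log N ≤ n/10.

First take nested ladders with

$$b=1,\qquad 2^d=N,\qquad 2\le m\le n/2,\qquad L=\Big\lfloor \frac{N}{2^9m\lceil\log m\rceil}\Big\rfloor\ge1 .$$

Their class is a (q,0)-class, and so a (q,e)-class. By (2) and Lemma 8(a),

$$m/3\le 542\,T/N+2E/L .$$

Since mL = Ω(q/log m), there is a constant c₁ > 0 such that E ≤ c₁q/log m implies T = Ω(mq). For E ≤ c₁q, choose m = ⌊min{n/2, 2^{c₁q/E}}⌋. This gives

$$T=\Omega\big(q\min\{n,\,2^{c_1q/E}\}\big). \tag{3}$$

For a proper learner, take m = ⌊n/2⌋ and use Lemma 8(b) instead. Then (2) gives

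$$T+E=\Omega(nq). \tag{4}$$

If α < 96, then 2^{cα} = O(1), so (3) and (4) prove the theorem.

If α ≥ 96, take listed ladders with

$$b=\lfloor\alpha/96\rfloor,\qquad m=\lfloor n/(2b)\rfloor,\qquad 2^d=2^bN .$$

Here 1 ≤ b ≤ n/96, because E ≥ e+1. Their class is a (q,e)-class. Lemma 8(a) or (c) applies with η ≥ (e+1)/4, so

$$\frac m3\le\frac{572\,T}{2^bN}+\frac{4E}{e+1}.$$

The last term equals 4n/α, which is at most n/(24b) ≤ m/6. Hence

$$T=\Omega(m2^bN)=\Omega(nq\,2^b/b)=\Omega(nq\,2^{\alpha/384}).$$

This holds for arbitrary hypotheses, so it proves both parts. ∎

## 8 Polynomial time learners

In the range of Theorem 1, the halving algorithm learns U(M) with O(q) queries in total. Bound (4) shows that proper learners cannot match this. Under a standard assumption, efficient learners cannot match it either.

**Theorem 9** *Suppose there are one-way functions secure against polynomial-size circuits, and let q = q(n) ≥ Cn² be a polynomial. There are projection-closed classes M_n of polynomial-size monotone DNF formulas, learnable in polynomial time with q membership queries alone, such that every polynomial time learner for U(M_n) makes Ω(nq) queries in total. This holds even if its hypotheses are arbitrary circuits.*

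*Proof.* Take keyed ladders with b = 1, m = ⌊n/2⌋ and 2^d = N = Θ(q). The assumption implies that there are pseudorandom generators of any polynomial output length secure against polynomial-size circuits [7]. Let Γ be one. Lemma 5 gives the learner for M_n.

Choose k_m uniformly. The local rule compares ρ with t_i column by column. It returns x_i(u) for the first difference u, and passes if there is none. We show that each level i is τ-cheap with probability o(1).

Suppose first that (k_{i−1}, H_i) is uniformly random, with the lower tables computed from k_{i−1}. Then H_i is independent of the lower tables and of its own label. If level i is cheap, all its data columns are examined, and fewer than τ of them are first examined by membership queries. So at least 64τ are first examined by comparison with a hypothesis. Given the past, each of these comparisons produces a counterexample with probability 1/2. The probability that the first 64τ produce fewer than τ counterexamples is o(1).

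In the real distribution, (k_{i−1}, H_i) is computationally indistinguishable from uniform. This follows by replacing the outputs of Γ with uniform strings one at a time, starting at level m. Given this pair, the experiment up to the moment the level exceeds i can be simulated in polynomial time, since the teacher evaluates a hypothesis on only N assignments per level. So the probability that level i is cheap is still o(1), uniformly in i.

Lemma 7 with η = τ now gives T + E = Ω(mN) = Ω(nq). ∎

## 9 Open problems

Our lower bounds assume q ≥ C(n² + en³), which pays for reading the labels. The trade-off for smaller q remains open.

Ladders were designed to be hard. It would be interesting to know whether the factor n is necessary for a familiar class, or for a class closed under permutations of the variables.

The transformation of Theorem 3 must find two assignments witnessing that a hypothesis depends on a variable outside W, whenever it does. This is easy for monotone DNF and read-once hypotheses. We do not know whether the same query bounds can be attained for every polynomial time monotone learner with running time polynomial in n and 2^b.
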